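\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}

\title{Diffusion Sampling with Bounded Noise:\\ The Sharp Strong Rate and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Gaussian increments of a diffusion sampler can be exchanged for cheaper ones, such as random signs. The main theorem of Choi and Fan (2025) asserts that the $T$-step Euler--Maruyama scheme then keeps its uniform strong error $O(T^{-1/2})$. We show that this statement is false: for every bounded noise and every coupling, even unit diffusion forces an error of order $T^{-1/2}\log T$. We then prove the matching upper bound $O(d^{1/2}T^{-1/2}\log T)$ for noise with independent bounded coordinates, in the same norm and under the same conditions on the coefficients. The proof does not invoke the Koml\'os--Major--Tusn\'ady theorem or any other Gaussian approximation result. It uses a pathwise Gr\"onwall estimate, one lemma on sums of random signs, and a shuffle of the noise sequence.
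\end{abstract}

\section{INTRODUCTION}

A diffusion model generates data by numerically solving a stochastic differential equation (SDE) that undoes a noising process \citep{ho,song}. Each step of the solver consumes a fresh Gaussian vector. Since many small increments are added together, one expects their exact distribution to matter little.

\citet{choi} support this expectation with experiments and state a quantitative version of it. Let $X$ solve the SDE in $\R^d$, and let $X'$ be the Euler--Maruyama scheme with step $h=1/T$, driven by discrete noise of mean zero and identity covariance. Their main result (Theorem~3.2 there, and Theorem~3.5 for general $d$) says that, for Lipschitz coefficients and a suitable coupling,
\begin{equation}\label{eq:claim}
\Big(\E\sup_{0\le t\le1}|X'_t-X_t|^2\Big)^{1/2}\le C\,d^{1/2}h^{1/2}.
\end{equation}
\emph{Inequality \eqref{eq:claim} is false, so we cannot prove it as stated.} It fails for $d=1$, zero drift, unit diffusion and Rademacher noise. We prove it with an additional factor $\log T$, and show that no smaller factor will do.

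\paragraph{Contributions.}
\begin{itemize}
\item \textbf{Discretization.} One pathwise estimate treats all driving noises at once (Theorem~\ref{thm:euler}). It contains the Gaussian results of \citet[Theorems~3.1 and~3.4]{choi} in full.
\item \textbf{Lower bound.} No bounded noise satisfies \eqref{eq:claim}, however it is coupled to the Brownian motion (Theorem~\ref{thm:lower}).
\item \textbf{Sharp rate.} Every standardized noise with independent bounded coordinates achieves the rate $d^{1/2}h^{1/2}\log T$ (Theorem~\ref{thm:main}). The coupling, which is the real difficulty, is constructed and analyzed from scratch.
\end{itemize}

\section{PRELIMINARIES}

\subsection{Standard Inequalities}
We write $|\cdot|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\|U\|_p=(\E|U|^p)^{1/p}$. Besides basic stochastic calculus (Doob's inequality, L\'evy's characterization and the Cameron--Martin formula), we use three textbook facts.

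\begin{itemize}
\item \textbf{Gr\"onwall.} If $u\ge0$ is bounded and measurable and $u(t)\le a+k\int_0^tu(s)\,ds$ on $[0,1]$, with $a,k\ge0$, then $u\le ae^k$.
\item \textbf{Khintchine.} If $U$ is a linear combination of independent uniform signs, or a centered Gaussian vector, then $\|U\|_p\le\sqrt p\,\|U\|_2$ for $p\ge2$.
\item \textbf{Bounded differences} \citep{mcdiarmid}. If $F$ is a function of independent variables, and changing the $i$th one changes $F$ by at most $c_i$, then $\E e^{F-\E F}\le\exp(\frac18\sum_ic_i^2)$.
\end{itemize}

\subsection{Diffusion Models}

\paragraph{Reverse Process.}
We let time increase in the direction of sampling. The reverse variance-preserving SDE then has the form
\[
dX_t=b(t,X_t)\,dt+\sigma(t)\,dW_t,\qquad 0\le t\le1,
\]
where $W$ is a Brownian motion in $\R^d$ and $X_0\in L^2$ is independent of the noise. Throughout, we assume
\begin{equation}\label{eq:lip}
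|b(t,x)-b(s,y)|+|\sigma(t)-\sigma(s)|\le k\big(|x-y|+|t-s|^{1/2}\big),\qquad |b(t,0)|+|\sigma(t)|\le k.
\end{equation}
The hypotheses of each of the four convergence theorems of \citet{choi} imply \eqref{eq:lip}, since the Frobenius norm dominates the operator norm. Put $R=\sqrt d+\|X_0\|_2$.

\paragraph{Sampling Process.}
Let $T\ge2$, $h=1/T$, $t_n=nh$ and $[s]=h\lfloor s/h\rfloor$. For a continuous process $V$, define
\[
X^V_t=X_0+\int_0^tb([s],X^V_{[s]})\,ds+\int_0^t\sigma([s])\,dV_s,
\]
where the last integral is a finite sum. The choice $V=W$ gives the usual Euler--Maruyama scheme.

The alternative noise is an i.i.d.\ sequence $E_1,E_2,\dots$ in $\R^d$. We assume that the coordinates of $E_i$ are independent, have mean $0$ and variance $1$, and are bounded in absolute value by $K$, so that $K\ge1$. This follows \citet[Section~3.3]{choi}, who take independent coordinates and let their constant depend on a bound for the noise. We write $X'=X^V$ when $V$ is the linear interpolation of $V_{t_n}=\sqrt h\sum_{i\le n}E_i$. With $\sigma_n=\sigma(t_{n-1})$, this is the sampler
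\[
X'_{t_n}=X'_{t_{n-1}}+h\,b(t_{n-1},X'_{t_{n-1}})+\sqrt h\,\sigma_nE_n .
\]
A \emph{coupling} is a joint law of $(E_i)_{i\le T}$ and $W$ with the prescribed marginals. It is only a tool of the analysis and does not affect the sampler. The letters $c,C$ denote positive constants that depend only on $k$ and $K$.

\subsection{Prior Works on Strong Approximation}

The theorem of \citet{kmt} (KMT) couples $T$ steps of a random walk having an exponential moment to a Brownian motion, with uniform error $O(\log T)$. Sakhanenko's extension to unequal summands and the multivariate theory are surveyed by \citet{zaitsev}, and \citet{davie} applies the method to SDE solvers. That the logarithm is necessary for random walks goes back to \citet{bartfai}; our lower bound uses the long-run argument of \citet{erdos}. The corrected rate is thus the one that classical theory predicts.

\citet{choi} quote KMT without its logarithm, which is the source of \eqref{eq:claim}. Restoring the logarithm does not by itself repair their proof. Their summation by parts costs $\sum_n|\sigma_{n+1}-\sigma_n|$, which can be of order $h^{-1/2}$ under \eqref{eq:lip}. Their separate scalar argument takes the two noises independent, and then $T$ squared errors of order $h$ add up to order one.

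Several authors have sought simpler proofs of KMT. \citet{chatterjee} treats $\pm1$ steps by Stein's method, using a binomial coupling, a hypergeometric coupling and an induction over random walk bridges. \citet{krishnapur} simplifies the two couplings and keeps the induction. \citet{bg} cover finitely supported laws with zero third moment and no atom at zero. \citet{ye} cover all bounded laws, with computable constants but error $O(\log^2T)$.

Our ingredients have the following origins. The dyadic decomposition is that of KMT. The closest construction is that of \citet{fsww}, who drive a dyadic scheme by random halving with Rademacher signs and bound fourth moments of the coupling errors; we claim no priority for this device. Lemma~\ref{lem:signs} is an estimate of Tusn\'ady type, and bounds of this kind appear in \citet{rio} and \citet{fk}. Its proof uses the F\"ollmer process, or stochastic localization. For Gaussian approximation by this and related interpolations, see \citet{emz}, \citet{bonis} and \citet{fks}. The $\tanh$ identity in that proof is the one of \citet{callen} for Ising spins. The Gaussian linearization in Lemma~\ref{lem:var} is also used by \citet{chatterjee}.

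\textbf{Our Contribution.} Reaching the rate $\log T$ by halving requires exponential moments, both for a single split and jointly across scales. We obtain them in two short lemmas. The resulting proof needs no Stirling or local limit estimates, no conditioned walks and no induction over bridges. It treats all bounded laws alike, and it handles H\"older matrix coefficients directly.

\section{Proposed Method}

\subsection{Euler--Maruyama with an Arbitrary Driving Path}

The noise enters the error only through
\[
D_t=\int_0^t\sigma([s])\,d(V-W)_s .
\]

\begin{theorem}\label{thm:euler}
Assume \eqref{eq:lip}. For every continuous process $V$ on the same probability space as $W$,
\[
\Big\|\sup_{t\le1}|X^V_t-X_t|\Big\|_2\le CR\sqrt h+e^k\Big\|\sup_{t\le1}|D_t|\Big\|_2,
\]
with $C=C(k)$. In particular, the Gaussian scheme has error at most $CR\sqrt h$.
\end{theorem}

\begin{proof}
Subtracting the two equations gives
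\begin{equation}\label{eq:split}
X^V_t-X_t=\int_0^t\big(b([s],X^V_{[s]})-b([s],X_{[s]})\big)\,ds+Q_t+D_t,
\end{equation}
where
\[
Q_t=\int_0^t\big(b([s],X_{[s]})-b(s,X_s)\big)\,ds+\int_0^t\big(\sigma([s])-\sigma(s)\big)\,dW_s .
\]
Since $|b(t,x)|\le k(1+|x|)$, the inequalities of Gr\"onwall and Doob give $\|\sup_t|X_t|\|_2\le CR$. Hence $\|X_s-X_{[s]}\|_2\le CRh+k\sqrt{dh}$. By \eqref{eq:lip} and Doob's inequality,
\begin{equation}\label{eq:Q}
\Big\|\sup_t|Q_t|\Big\|_2\le CR\sqrt h .
\end{equation}
Now apply Gr\"onwall's inequality, path by path, to $u(t)=\sup_{s\le t}|X^V_s-X_s|$. By \eqref{eq:split}, it yields $u(1)\le e^k(\sup_t|Q_t|+\sup_t|D_t|)$.
\end{proof}

The proof does not require $V$ to be adapted, so any coupling may be used. For the sampler $X'$,
\[
D_{t_n}=\sqrt h\sum_{i\le n}\sigma_i(E_i-Z_i),\qquad Z_i=\frac{W_{t_i}-W_{t_{i-1}}}{\sqrt h}.
\]

\subsection{Noise Substitution in One Dimension}

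In this subsection $d=1$. We first disprove \eqref{eq:claim}. The Gaussian sequence contains long runs of large values, and bounded noise cannot follow them.

\begin{theorem}\label{thm:lower}
Let $\sigma\equiv1$, and let $b$ be any drift for which \eqref{eq:lip} holds, for example $b=0$. For all sufficiently large $T$ and every coupling,
\[
\Big\|\max_{n\le T}|X'_{t_n}-X_{t_n}|\Big\|_2\ge c\sqrt h\,\log T .
\]
\end{theorem}

\begin{proof}
Let $q=\Prob(Z_1>K+2)$ and $\ell=\lfloor\log T/(2\log(1/q))\rfloor$, so that $q^\ell\ge T^{-1/2}$. Take $\lfloor T/\ell\rfloor$ disjoint intervals of length $\ell$ in $\{1,\dots,T\}$. With probability at least $1-\exp(-\lfloor T/\ell\rfloor T^{-1/2})$, which tends to $1$, we have $Z_i>K+2$ throughout one of them. The sum of $Z_i-E_i$ over that interval exceeds $2\ell$, whatever the $E_i$ are. So $|D|\ge\ell\sqrt h$ at one of its two ends. On the other hand, \eqref{eq:split} gives
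\begin{equation}\label{eq:reverse}
\max_n|D_{t_n}|\le(1+k)\max_n|X'_{t_n}-X_{t_n}|+\sup_t|Q_t| .
\end{equation}
Take $L^2$ norms and use \eqref{eq:Q}.
\end{proof}

Only grid values appear here, so no other interpolation of the sampler can restore \eqref{eq:claim}. We turn to the upper bound, beginning with a single sum of signs.

\begin{lemma}\label{lem:signs}
Let $\varepsilon_1,\dots,\varepsilon_m$ be independent uniform signs and $B$ an independent Brownian motion. For real numbers $a_i$ with $|a_i|\le L$, put $S=\sum_ia_i\varepsilon_i$ and $v=\sum_ia_i^2$. There is a standard Gaussian variable $G$, a measurable function of $(a,\varepsilon,B)$, such that
\[
\|S-\sqrt v\,G\|_p\le28Lp\qquad\text{for all }p\ge2 .
\]
\end{lemma}

\begin{proof}
If $v=0$, take $G=B_1$. Otherwise rescale so that $L=1$. Let $Y_t=tS+B_t$, let $(\F_t)$ be the filtration of $Y$, and put $M_t=\E[S\mid\F_t]$. By the Cameron--Martin and Bayes formulas,
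\begin{equation}\label{eq:bayes}
\text{the law of $\varepsilon$ given $\F_t$ has weights proportional to }\exp\big(SY_t-tS^2/2\big).
\end{equation}
The process $\widehat B_t=Y_t-\int_0^tM_s\,ds$ is a continuous $(\F_t)$-martingale with quadratic variation $t$, hence a Brownian motion. Let $\rho_t=(t+1/v)^{-1}$. Since $\int_0^\infty\rho_t^2\,dt=v$, the variable $G=v^{-1/2}\int_0^\infty\rho_t\,d\widehat B_t$ is standard Gaussian. We have
\[
d(\rho_tY_t)=\rho_t\,d\widehat B_t+\rho_t^2\big((t+1/v)M_t-Y_t\big)\,dt,
\]
and $\rho_tY_t\to S$ almost surely as $t\to\infty$. Therefore
\begin{equation}\label{eq:SG}
S-\sqrt v\,G=\int_0^\infty\rho_t^2H_t\,dt,\qquad H_t=\E[S/v-B_t\mid\F_t].
\end{equation}
Formulas \eqref{eq:bayes} and \eqref{eq:SG} also show that $G$ is measurable in $(a,\varepsilon,B)$.

For $t\ge1/p$, we use only Khintchine's inequality, which gives
\[
\rho_t^2\|H_t\|_p\le\rho_t^2\sqrt p\,\big(v^{-1/2}+t^{1/2}\big)\le2\sqrt p\,\rho_t^{3/2}\le2\sqrt p\,t^{-3/2}.
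\]

For $t<1/p$, put
\[
u_i=a_i\Big(Y_t-t\sum_{l\ne i}a_l\varepsilon_l\Big)=a_iB_t+ta_i^2\varepsilon_i .
\]
By \eqref{eq:bayes}, the mean of $\varepsilon_i$ given $\F_t$ and the other signs is $\tanh u_i$. Since $S-vB_t=\sum_ia_i\big((1+ta_i^2)\varepsilon_i-u_i\big)$, it follows that
\[
H_t=\frac1v\sum_ia_i\,\E\big[(1+ta_i^2)\tanh u_i-u_i\,\big|\,\F_t\big].
\]
The expression inside the expectation is at most $ta_i^2|u_i|+|u_i|^3/3$ in absolute value. Also $\|u_i\|_{3p}\le|a_i|(\sqrt{3pt}+t)\le3|a_i|\sqrt{pt}$. Hence
\[
\|H_t\|_p\le12(pt)^{3/2}\,\frac1v\sum_ia_i^4\le12(pt)^{3/2}.
\]
Inserting both bounds in \eqref{eq:SG} and using $\rho_t\le1/t$, we get
\[
\|S-\sqrt v\,G\|_p\le12p^{3/2}\int_0^{1/p}t^{-1/2}\,dt+2\sqrt p\int_{1/p}^\infty t^{-3/2}\,dt=28p.\qedhere
\]
\end{proof}

\paragraph{The Coupling.}
Let $N=2^J$. For $1\le j\le J$, cut $\{1,\dots,N\}$ into consecutive intervals of length $2^j$, the \emph{blocks of level $j$}. For a block $I$, let $\chi_I$ equal $1$ on its left half, $-1$ on its right half and $0$ elsewhere. The vectors $\chi_I/\sqrt{|I|}$, together with the constant vector $1/\sqrt N$, form the orthonormal Haar basis of $\R^N$.

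Start with an i.i.d.\ array $x_1,\dots,x_N$ drawn from the noise law. For $j=J,J-1,\dots,1$, do the following in each block $I$ of level $j$.
\begin{enumerate}
\item For $i$ in the left half of $I$, put $a_i=x_i-x_{i+|I|/2}$, using the current array. Let $v_I=\sum_ia_i^2$.
\item Draw fresh signs $\varepsilon_i$ and a fresh Brownian motion. Let $G_I$ be the variable that Lemma~\ref{lem:signs} attaches to $S_I=\sum_ia_i\varepsilon_i$.
\item Exchange $x_i$ and $x_{i+|I|/2}$ whenever $\varepsilon_i=-1$.
\end{enumerate}
Call the final array $E$. With one more independent standard Gaussian $G_0$, set
\[
Z_i=\frac{G_0}{\sqrt N}+\sum_I\frac{\chi_I(i)}{\sqrt{|I|}}\,G_I .
\]
Let $\G_j$ be generated by the initial array and all the randomness used before level $j$ is processed.

Both marginals are correct. The signs determine a permutation and are independent of the initial array. So $E$ is i.i.d.\ with the noise law, and it is independent of the signs. Given $\G_j$, the $G_I$ of level $j$ are independent standard Gaussians. So all the $G_I$ are independent, and $Z$ is a standard Gaussian vector.

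After step~3 we have $\sum_i\chi_I(i)x_i=S_I$. Later exchanges preserve the sum over each half of $I$. Thus
\[
\Delta_I:=\sum_i\chi_I(i)(E_i-Z_i)=S_I-\sqrt{|I|}\,G_I .
\]
Given $\G_j$, the errors $\Delta_I$ of level $j$ are independent and centered. The variable $\theta_I=(v_I-|I|)/\sqrt{|I|}$ is $\G_j$-measurable, and $\big|\sqrt{v_I}-\sqrt{|I|}\big|\le|\theta_I|$. Lemma~\ref{lem:signs} with $L=2K$ therefore gives
\begin{equation}\label{eq:local}
\E\big[|\Delta_I|^p\,\big|\,\G_j\big]^{1/p}\le56Kp+\sqrt p\,|\theta_I|,\qquad p\ge2 .
\end{equation}
The next lemma controls the variance errors $\theta_I$ at all levels together.

\begin{lemma}\label{lem:var}
For every block $I$ and every $n\le N$,
\[
\E\theta_I^2\le8K^4,\qquad \E\exp\Big(\frac1{64K^4}\sum_{I\ni n}\theta_I^2\Big)\le2^J .
\]
\end{lemma}

\begin{proof}
Condition on all the signs; the array $E$ remains i.i.d. The entries that lie in $I$ when it is processed stay in $I$. Hence $v_I=\sum(E_i-E_{i'})^2$, where $\{i,i'\}$ runs over a fixed perfect matching of $I$. These $|I|/2$ terms are independent, have mean $2$ and lie in $[0,4K^2]$. So $\theta_I$ is centered, and the first bound holds.

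Let $I_j$ be the block of level $j$ containing $n$, and let $\lambda\in\R^J$. Changing $E_i$ changes $\sum_j\lambda_j\theta_{I_j}$ by at most $c_i=4K^2\sum_j|\lambda_j|2^{-j/2}\mathbf 1_{I_j}(i)$. The blocks $I_j$ are nested and $\sum_{m\in\mathbb Z}2^{-|m|/2}<6$, so
\[
\sum_ic_i^2=16K^4\sum_{j,l}|\lambda_j\lambda_l|\,2^{-|j-l|/2}\le96K^4|\lambda|^2 .
\]
By bounded differences, $\E\exp(\sum_j\lambda_j\theta_{I_j})\le\exp(12K^4|\lambda|^2)$. Average this inequality over independent $\lambda_j\sim\mathcal N(0,1/(32K^4))$. The left side becomes the expectation in the statement, and the right side becomes $(1-24/32)^{-J/2}=2^J$.
\end{proof}

\subsection{The Multidimensional Case}

We now prove the corrected form of \eqref{eq:claim} for every $d\ge1$.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:lip}, and let the noise have independent coordinates of mean $0$ and variance $1$, bounded by $K$. For every $T\ge2$ there is a coupling such that
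\[
\Big(\E\sup_{0\le t\le1}|X'_t-X_t|^2\Big)^{1/2}\le C(k,K)\,\big(\sqrt d+\|X_0\|_2\big)\sqrt h\,\log T .
\]
\end{theorem}

\begin{proof}
Choose $N=2^J$ with $T^2\le N<2T^2$, so that $J\le C\log T$. Run the coupling independently in each coordinate, and let $\G_j$ now refer to all coordinates. Define $W_{t_n}=\sqrt h\sum_{i\le n}Z_i$ for $n\le T$, and fill in $W$ with independent Brownian bridges. Take $X_0$ independent of all this. By Theorem~\ref{thm:euler}, it suffices to show that $\|\sup_t|D_t|\|_2\le C\sqrt{dh}\log T$.

Now $\Delta_I$ and $\theta_I$ are vectors; put $\tau_I=|\theta_I|/\sqrt d$. By convexity, both bounds of Lemma~\ref{lem:var} hold with $\tau_I^2$ in place of $\theta_I^2$. By \eqref{eq:local} and Minkowski's inequality in $L^{p/2}$, a block of level $j$ satisfies
\begin{equation}\label{eq:vector}
\E\big[|\Delta_I|^p\,\big|\,\G_j\big]^{1/p}\le\sqrt d\,\big(56Kp+\sqrt p\,\tau_I\big)\le57K\sqrt d\,\big(p+\tau_I^2\big),\qquad p\ge2 .
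\end{equation}
The first inequality with $p=2$ gives $\E|\Delta_I|^2\le Cd$.

Expanding $E-Z$ in the Haar basis, we obtain for $n\le T$
\begin{equation}\label{eq:haar}
\frac{D_{t_n}}{\sqrt h}=\Big(\sum_{i\le n}\sigma_i\Big)\mu+\sum_IA_{I,n}\Delta_I,
\end{equation}
where $\mu=N^{-1}\sum_{i\le N}(E_i-Z_i)$ and $A_{I,n}=|I|^{-1}\sum_{i\le n}\chi_I(i)\sigma_i$. The first term is at most $kT|\mu|$ for all $n$, and $kT\|\mu\|_2\le2kT\sqrt{d/N}\le2k\sqrt d$. The blocks that contribute to the second term are of two kinds.

\emph{Blocks contained in $\{1,\dots,n\}$.} Here $A_{I,n}=A_I$ does not depend on $n$. Pairing the two halves of $I$ and using \eqref{eq:lip} gives $|A_I|\le k\sqrt{|I|h}$. At most $T/2^j$ blocks of level $j$ lie in $\{1,\dots,T\}$, so $\sum|A_I|^2\le k^2$ over these blocks. Given $\G_j$, the vectors $A_I\Delta_I$ are independent and centered. By Doob's inequality, the largest of their partial sums from the left has $L^2$ norm at most
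\[
2\Big(\sum|A_I|^2\,\E|\Delta_I|^2\Big)^{1/2}\le C\sqrt d .
\]
The $J$ levels together contribute at most $C\sqrt d\log T$.

\emph{The remaining blocks.} Any other block with $A_{I,n}\ne0$ contains $n$, and $|A_{I,n}|\le k$. Put
\[
U_I=\Big(\frac{|\Delta_I|}{57eK\sqrt d}-\tau_I^2\Big)_+,\qquad \Gamma_n=\sum_{I\ni n}\big(U_I+\tau_I^2\big).
\]
These blocks contribute at most $C\sqrt d\,\Gamma_n$ to \eqref{eq:haar}. By \eqref{eq:vector} and Markov's inequality, $\Prob(U_I>p\mid\G_j)\le e^{-p}$ for all $p\ge2$. Hence $\E[e^{U_I/2}\mid\G_j]\le e+e^{-1}<4$. Conditioning one level at a time gives $\E\exp(\frac12\sum_{I\ni n}U_I)\le4^J$. With $\gamma=1/(128K^4)$, Lemma~\ref{lem:var} and the Cauchy--Schwarz inequality now give $\E e^{\gamma\Gamma_n}\le4^J$. By a union bound,
\[
\Prob\Big(\gamma\max_{n\le T}\Gamma_n>\log(4^JT)+y\Big)\le e^{-y},\qquad y\ge0 .
\]
Thus $\|\max_n\Gamma_n\|_2\le C\log T$, and altogether $\|\max_n|D_{t_n}|\|_2\le C\sqrt{dh}\log T$.

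It remains to pass from the grid to all times. For $t\in[t_{n-1},t_n]$,
\[
|D_t-D_{t_{n-1}}|\le k\big(K\sqrt{dh}+\omega_n\big),\qquad \omega_n=\sup_{t_{n-1}\le s\le t_n}|W_s-W_{t_{n-1}}| .
\]
With $p=2+\log T$, the inequalities of Doob and Khintchine give
\[
\Big\|\max_n\omega_n\Big\|_2\le T^{1/p}\|\omega_1\|_p\le2e\sqrt{pdh}\le C\sqrt{dh}\,\log T.\qedhere
\]
\end{proof}

For $X_0\sim\mathcal N(0,I_d)$ we have $R=2\sqrt d$. A uniform strong error $\epsilon\le1/2$ is therefore reached after
\[
T=O\!\left(\frac d{\epsilon^2}\log^2\frac d\epsilon\right)
\]
steps.

\begin{remark}\label{rem:fixed}
At a fixed time, and in particular for the generated sample $X'_1$, the same coupling does better. The terms $A_{I,n}\Delta_I$ in \eqref{eq:haar} are orthogonal in $L^2$, because those of level $j$ are independent and centered given $\G_j$. Since $\sum_I|A_{I,n}|^2\le2k^2J$, we get $\sup_t\|D_t\|_2\le C\sqrt{dh\log T}$. Taking $L^2$ norms in \eqref{eq:split} before applying Gr\"onwall's inequality yields
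\[
\sup_{t\le1}\|X'_t-X_t\|_2\le CR\sqrt{h\log T}.
\]
\end{remark}

\begin{remark}
Matching two moments is not enough, even for the corrected rate. Let $d=1$ and $\sigma\equiv1$. Take a standardized noise with $\Prob(|E_1|>y)\ge y^{-\alpha}$ for large $y$, where $\alpha>2$. For large $T$, we have $\max_{n\le T}|E_n|>T^{1/\alpha}$ with probability at least $1-1/e$. But $|E_n|\le|Z_n|+2h^{-1/2}\max_i|D_{t_i}|$, and $\|\max_n|Z_n|\|_2=O(\sqrt{\log T})$. By \eqref{eq:Q} and \eqref{eq:reverse}, the uniform strong error is at least of order $h^{1/2-1/\alpha}$ under every coupling.
\end{remark}

\section{DISCUSSION}

In the uniform strong norm, the worst-case error of the Euler--Maruyama sampler with bounded noise has order exactly $T^{-1/2}\log T$ in each fixed dimension, against $O(T^{-1/2})$ with Gaussian noise. The main theorem of \citet{choi} therefore needs a correction, but its practical message survives, since the substitution costs only a logarithm. Theorem~\ref{thm:main} applies with $K\le\sqrt6$ to the Rademacher, three-point, uniform, triangular and arcsine noises implemented in their experiments. It requires no symmetry.

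Our argument has two limits. It uses boundedness, so it does not cover Laplace noise or the full exponential-moment form of KMT. Also, Theorem~\ref{thm:lower} concerns whole trajectories. It does not exclude the rate $T^{-1/2}$ for the final sample alone, and we have not determined whether the factor $\sqrt{\log T}$ in Remark~\ref{rem:fixed} can be removed there.

\end{document}
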